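# MIN-ENTROPY BOUNDS BEYOND THE MEAN

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hagerty and Draper bound the min-entropy of an *iid* source on finitely many states by means of the expected value of a test statistic. Two explicit families of distributions are extremal. We prove that these families are extremal for the whole moment generating function, at every sample size. This holds for every sum of nondecreasing functions of the numbers of distinct outputs in windows of consecutive outputs, however the windows overlap. The class covers the partial collection statistic, the collision statistic (in distribution), and Maurer's compression statistic (after an explicit correction for its dictionary). We obtain confidence bounds that need no normal approximation. We also show that the near-uniform distribution has the worst upper-tail exponent for the compression statistic, at all thresholds with at most one exception. For expected values, we find a concave weighting function of least spread, which answers a problem of Hagerty and Draper.

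## 1. Weighted Dice and Misleading Tests

An evaluator rolls a weighted die $t$ times and computes a statistic that is large when faces are slow to repeat. A large value earns the die a large entropy credit. A poor die can have a lucky run, however, and dice whose likeliest faces are equally likely need not be equally prone to such luck.

**Question 1.1.** *Among the dice with a given min-entropy, which is most apt to mislead the evaluator?*

**Question 1.2.** *Can that die alone be used to guarantee a confidence level at a finite sample size?*

**Question 1.3.** *Which statistics determine the min-entropy most tightly?*

Hagerty and Draper [1] treat Question 1.1 on average. Their Entropic Theorem [1, Theorem 3.1] gives conditions under which a one-parameter family minimizes an entropy among the distributions with a given expected statistic. For min-entropy they verify the conditions, one statistic at a time, for the collision statistic, the partial collection statistic, and Maurer's compression statistic [2]. Their entropic test then handles fluctuations by a normal approximation.

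The compression estimator of NIST SP 800-90B [3] follows this method. Kim, Guyot and Kim [4] and Woo et al. [5] use other statistics, but their extremal bounds also concern expected values. Recent sample complexity results [6, 7] determine how much data the best estimator of min-entropy needs. They address a different question from the worst source for a given statistic.

Our main result, Theorem 3.3, extends the conclusion of the Entropic Theorem for min-entropy from the mean to every exponential moment. It applies at once to a class of statistics that we call window statistics. The difficulty is that the terms of the compression statistic are dependent, which matters for exponential moments and not for the mean.

Section 4 places the statistics of [1] in this class. Section 5 takes up Question 1.3. Section 6 answers Question 1.2, and answers Question 1.1 for the compression statistic on the exponential scale. Throughout, the outputs $X_1,\dots,X_t$ are *iid* with distribution $\mathbf p$ on $n\ge2$ states.

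## 2. Min-Entropy and Majorization

We use three Rényi entropies:

$$H_\infty(\mathbf p)=-\log_2\max_i p_i,\qquad H_2(\mathbf p)=-\log_2\sum_i p_i^2,\qquad H_1(\mathbf p)=-\sum_i p_i\log_2p_i .$$

Write $\mathbf q\prec\mathbf p$ if, for every $j$, the $j$ largest entries of $\mathbf q$ sum to at most the $j$ largest entries of $\mathbf p$. A function $M$ is **Schur-concave** if $\mathbf q\prec\mathbf p$ implies $M(\mathbf q)\ge M(\mathbf p)$, and **Schur-convex** if $-M$ is Schur-concave. A symmetric function is Schur-concave if and only if it never decreases when two entries are moved closer together with their sum fixed [8, Chapters 2–3].

**Definition 2.1** ([1])**.** For $\theta,\psi\in[1/n,1]$, the **near-uniform** and **inverted near-uniform** distributions on $n$ states are

$$\mathbf u_\theta=\Big(\theta,\tfrac{1-\theta}{n-1},\dots,\tfrac{1-\theta}{n-1}\Big),\qquad \mathbf v_\psi=\big(\underbrace{\psi,\dots,\psi}_{\lfloor1/\psi\rfloor},\,1-\lfloor1/\psi\rfloor\psi,\,0,\dots,0\big).$$

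Both families run continuously from the uniform distribution to a point mass.

**Lemma 2.2.** *If $\gamma=\max_ip_i$, then $\mathbf u_\gamma\prec\mathbf p\prec\mathbf v_\gamma$. Each family increases with its parameter in the order $\prec$.*

*Proof.* The sum of the $j$ largest entries of $\mathbf p$ lies between $\gamma+(j-1)\frac{1-\gamma}{n-1}$ and $\min(j\gamma,1)$. These are the corresponding sums for $\mathbf u_\gamma$ and $\mathbf v_\gamma$, and both are nondecreasing in $\gamma$. □

## 3. Window Statistics

For a statistic $S$ and a real number $\lambda\ne0$, put

$$K_\lambda(\mathbf p)=\frac1\lambda\ln\mathbb E_{\mathbf p}\big[e^{\lambda S}\big],\qquad K_0(\mathbf p)=\mathbb E_{\mathbf p}[S]. \tag{3.1}$$

Positive values of $\lambda$ control the upper tail of $S$, and negative values control the lower tail.

**Problem 3.1.** *Given $\lambda$ and $m$, find the minimum and maximum of $H_\infty(\mathbf p)$ subject to $K_\lambda(\mathbf p)=m$.*

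The case $\lambda=0$ is Problems 3.1 and 3.3 of [1] for min-entropy. We solve the problem for every $\lambda$ on the following class.

**Definition 3.2.** A **window** is a nonempty set $I=[i,j]\subseteq[1,t]$ of consecutive times. Let $D_I$ be the number of distinct values among the outputs $X_s$, $s\in I$. A **window statistic** is a sum over windows

$$S=\sum_I g_I(D_I),$$

where every $g_I:\{1,\dots,n\}\to\mathbb R$ is nondecreasing.

**Theorem 3.3 (Entropic, all exponential moments).** *Let $S$ be a window statistic that is not constant on $\{1,\dots,n\}^t$, and let $\lambda\in\mathbb R$.*

1. *The function $K_\lambda$ is Schur-concave. In particular, with $\gamma=\max_ip_i$,*
$$K_\lambda(\mathbf v_\gamma)\le K_\lambda(\mathbf p)\le K_\lambda(\mathbf u_\gamma). \tag{3.2}$$

2. *For every value $m$ taken by $K_\lambda$, there is a unique $\theta$ with $K_\lambda(\mathbf u_\theta)=m$ and a least $\psi$ with $K_\lambda(\mathbf v_\psi)=m$. They satisfy*
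$$\min_{K_\lambda(\mathbf p)=m}H_\infty(\mathbf p)=-\log_2\theta,\qquad \max_{K_\lambda(\mathbf p)=m}H_\infty(\mathbf p)=-\log_2\psi. \tag{3.3}$$
*Both extremes are strictly increasing in $m$.*

We deduce this from an inequality for the joint distribution of the counts $D_I$.

**Theorem 3.4 (Window inequality).** *For each window $I$, let $f_I:\{1,\dots,n\}\to[0,\infty)$. If all the $f_I$ are nondecreasing, then*

$$\mathbf p\mapsto\mathbb E_{\mathbf p}\Big[\prod_If_I(D_I)\Big]$$

*is Schur-concave. If all are nonincreasing, it is Schur-convex.*

For one window this is a theorem of Wong and Yue [9]. Their result also gives the case of disjoint windows and, by linearity, the case $\lambda=0$ of (3.2). Fadnavis [10] proved Schur-concavity for the probability that an *iid* coloring of a claw-free graph is proper. That covers overlapping windows when each is required to contain no repeat at all. Theorem 3.4 allows arbitrary overlaps together with arbitrary requirements $D_I\ge d_I$.

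The restriction to consecutive times cannot be dropped, as an example of Helleloid reported in [11] shows. On two states with probabilities $x$ and $y$, the output $X_5$ differs from each of $X_1,\dots,X_4$ with probability

$$xy^4+yx^4. \tag{3.4}$$

This equals $1/16$ at $x=1/2$, and the larger value $52/625$ at $x=4/5$.

We prove Theorem 3.4 by the usual reduction to two states. The work lies in the following lemma, whose two parts are proved by a joint induction.

**Lemma 3.5 (Two states).** *Let $Y_1,\dots,Y_N$ be independent, each equal to $a$ with probability $x$ and to $b$ with probability $y=1-x$, where $x\ge y>0$. Let $\mathcal F$ be a family of intervals in $[1,N]$, each with at least two elements. Let $V$ be the event that $Y$ is constant on no member of $\mathcal F$, and let $U_c^m=\{Y_1=\dots=Y_m=c\}$. Then*

$$\mathbb P[V\cap U_a^m]\ge\mathbb P[V\cap U_b^m]\qquad(1\le m\le N), \tag{3.5}$$

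$$\mathbb P[V\mid Y_i=a]\le\mathbb P[V\mid Y_i=b]\qquad(1\le i\le N). \tag{3.6}$$

*Proof.* For $N=1$ the family is empty and both statements are immediate. Let $N\ge2$, and assume both for all families on shorter sequences. By reversing the order, we may also apply (3.5) to runs at the right end of a shorter sequence.

**Proof of (3.6).** Let $V_L$ be the event that $Y$ is constant on no member of $\mathcal F$ contained in $[1,i-1]$. Define $V_R$ in the same way for $[i+1,N]$. These events have positive probability, since alternating sequences satisfy them.

For $c\in\{a,b\}$, let $L_c\ge0$ and $R_c\ge0$ be the numbers of consecutive $c$'s immediately to the left and right of position $i$, not counting $i$ itself. Call $c$ *blocked* if some $I\in\mathcal F$ satisfies

$$i\in I\subseteq[i-L_c,\ i+R_c].$$

This says exactly that setting $Y_i=c$ makes $Y$ constant on a member containing $i$. Hence

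$$\mathbb P[V\mid Y_i=c]=\mathbb P[V_L\cap V_R]\,\big(1-\mathbb P[c\text{ is blocked}\mid V_L\cap V_R]\big).$$

Condition on $V_L\cap V_R$. The two sides of $i$ remain independent. By (3.5) for the two shorter sequences, $L_a$ is stochastically at least $L_b$, and $R_a$ is stochastically at least $R_b$. The indicator that $c$ is blocked is a nondecreasing function of $(L_c,R_c)$, and this function is the same for $c=a$ and $c=b$. Thus $a$ is at least as likely to be blocked as $b$, which proves (3.6).

**Proof of (3.5) for $m\ge2$.** If a member of $\mathcal F$ lies in $[1,m]$, both sides vanish. Otherwise the sets $I\cap[m,N]$, $I\in\mathcal F$, are intervals with at least two elements. Let $V''$ be the event that $Y$ is constant on none of them. On $U_c^m$ the events $V$ and $V''$ coincide, so

$$\mathbb P[V\cap U_a^m]=x^{m-1}\,\mathbb P[V'',\,Y_m=a]\ \ge\ y^{m-1}\,\mathbb P[V'',\,Y_m=b]=\mathbb P[V\cap U_b^m].$$

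The inequality uses $x\ge y$ and (3.5), with a run of length one, for the shorter sequence $Y_m,\dots,Y_N$.

**Proof of (3.5) for $m=1$.** Let $V'$ be the event that $Y$ is constant on no member contained in $[2,N]$. Every member containing $1$ also contains $2$, so $V$ and $V'$ coincide when $Y_1\ne Y_2$. Splitting according to $Y_2$ gives

$$\begin{aligned}\mathbb P[V\cap U_a^1]-\mathbb P[V\cap U_b^1]={}&\big(\mathbb P[V\cap U_a^2]-\mathbb P[V\cap U_b^2]\big)\\&+xy\big(\mathbb P[V'\mid Y_2=b]-\mathbb P[V'\mid Y_2=a]\big).\end{aligned}$$

The first term is nonnegative by the case $m=2$. The second is nonnegative by (3.6) for $Y_2,\dots,Y_N$. □

**Corollary 3.6.** *The probability $\mathbb P[V]$ is nonincreasing in $x$ on $[1/2,1]$.*

*Proof.* Differentiating the product measure one coordinate at a time gives

$$\frac{d}{dx}\mathbb P[V]=\sum_{i=1}^N\big(\mathbb P[V\mid Y_i=a]-\mathbb P[V\mid Y_i=b]\big)\le0$$

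for $1/2\le x<1$. The endpoint follows by continuity. □

*Proof of Theorem 3.4.* A nonnegative nondecreasing function on $\{1,\dots,n\}$ is a nonnegative combination of the indicators $\mathbf 1\{\cdot\ge d\}$. The same holds for nonincreasing functions with $\mathbf 1\{\cdot\le d\}$. After expanding the product, it suffices to treat

$$\mathbb P_{\mathbf p}[D_I\ge d_I\text{ for all }I]\qquad\text{and}\qquad\mathbb P_{\mathbf p}[D_I\le d_I\text{ for all }I]. \tag{3.7}$$

Both are symmetric in $\mathbf p$. Choose states $a,b$ with $p_a\ge p_b$ and $p_a+p_b>0$. Vary $x=p_a/(p_a+p_b)$, keeping $p_a+p_b$ and the other entries fixed.

Condition on the set $J$ of times at which the output lies in $\{a,b\}$, and on all outputs outside $J$. The law of this information does not depend on $x$. The outputs in $J$, taken in order, form a sequence $Y_1,\dots,Y_N$ as in Lemma 3.5, and each nonempty set $I\cap J$ becomes an interval of $[1,N]$. Moreover,

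$$D_I=c_I+\mathbf 1\{\text{both }a\text{ and }b\text{ occur in }I\},$$

where $c_I$ is determined by the conditioning.

Each condition $D_I\ge d_I$ is therefore certain, impossible, or equivalent to $Y$ being nonconstant on an interval with at least two elements. The conditional probability of the first event in (3.7) is thus zero or of the form $\mathbb P[V]$. By Corollary 3.6 it is nonincreasing in $x\in[1/2,1]$.

Likewise, each condition $D_I\le d_I$ is certain, impossible, or equivalent to $Y$ being constant on an interval. Merge the intervals that intersect, and let $m_1,m_2,\dots$ be the resulting lengths. The conditional probability of the second event is zero or $\prod_j\big(x^{m_j}+(1-x)^{m_j}\big)$, which is nondecreasing in $x\in[1/2,1]$.

Averaging over the conditioning and applying the criterion of Section 2 proves both statements. □

*Proof of Theorem 3.3.* Apply Theorem 3.4 with $f_I=e^{\lambda g_I}$. It shows that $\mathbb E_{\mathbf p}[e^{\lambda S}]$ is Schur-concave for $\lambda>0$ and Schur-convex for $\lambda<0$. In both cases $K_\lambda$ is Schur-concave, and the case $\lambda=0$ follows by a limit. Lemma 2.2 gives (3.2) and shows that $K_\lambda$ is nonincreasing along both families.

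Under a point mass, $S$ always takes its least possible value. Under the uniform distribution it exceeds that value with positive probability. Thus $\mathbb E_{\mathbf u_\theta}[e^{\lambda S}]$, or $\mathbb E_{\mathbf u_\theta}[S]$ when $\lambda=0$, is a nonconstant polynomial in $\theta$. It is monotone on $[1/n,1]$, hence strictly monotone there. So $K_\lambda(\mathbf u_\theta)$ is strictly decreasing.

Every value $m$ of $K_\lambda$ lies between its values at the two common endpoints of the families. By continuity, $\theta$ and $\psi$ exist as stated.

Suppose that $K_\lambda(\mathbf p)=m$ and $\gamma=\max_ip_i$. Then $m\le K_\lambda(\mathbf u_\gamma)$ gives $\gamma\le\theta$. Also $K_\lambda(\mathbf v_\gamma)\le m\le K_\lambda(\mathbf v_{1/n})$, so the intermediate value theorem gives $\psi\le\gamma$. The distributions $\mathbf u_\theta$ and $\mathbf v_\psi$ attain these bounds, which proves (3.3). Since $K_\lambda$ is nonincreasing along both families, a larger $m$ gives strictly smaller $\theta$ and $\psi$. □

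## 4. Window Examples

### 4.1. Window Example: Compression Statistic

Call $\zeta:\{1,2,\dots\}\to\mathbb R$ a **weighting function** if its increments $\delta_j=\zeta(j+1)-\zeta(j)$ are nonnegative and nonincreasing, with $\delta_1>0$. Examples are Maurer's $\log_2$, the harmonic sums of Coron [12], and the sliding-window truncation $\log_2\min(\cdot,\tau)$ for $\tau\ge2$.

**Statistic 4.1 (Compression [1, 2]).** *Let $A_s$ be the time since the previous occurrence of $X_s$, with $A_s=s$ if there is none. For a dictionary length $r\ge0$ and a test length $k\ge1$, with $t=r+k\ge2$, put*

$$S_{r,k}=\frac1k\sum_{s=r+1}^{t}\zeta(A_s).$$

*The **corrected compression statistic** is $\widehat S_{r,k}=S_{r,k}+\Delta_r/k$, where*

$$\Delta_r=\sum_{i=1}^{r-1}\delta_{r+1-i}\,\big(D_{[i,r]}-1\big).$$

The correction depends only on the dictionary and vanishes for $r\le1$. It satisfies $0\le\Delta_r\le(n-1)(\zeta(r+1)-\zeta(1))$.

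**Theorem 4.2.** *For every weighting function, $\widehat S_{r,k}$ is a nonconstant window statistic. Hence Theorem 3.3 applies to it for every real $\lambda$.*

*Proof.* For $i<s$, the difference $D_{[i,s]}-D_{[i,s-1]}$ is the indicator of $A_s>s-i$. Therefore

$$\zeta(A_s)=\zeta(1)+\sum_{i=1}^{s-1}\delta_{s-i}\big(D_{[i,s]}-D_{[i,s-1]}\big). \tag{4.1}$$

Sum over $r<s\le t$. Fix $i<t$ and put $c=\max(i,r)$. By summation by parts, the terms with left endpoint $i$ add up to

$$\delta_{t-i}D_{[i,t]}+\sum_{j=c+1}^{t-1}(\delta_{j-i}-\delta_{j+1-i})D_{[i,j]}-\delta_{c+1-i}D_{[i,c]} .$$

Only the last coefficient can be negative. If $i\ge r$, then $D_{[i,c]}=1$ and that term is constant. If $i<r$, it is cancelled by $\Delta_r$ up to a constant. Finally, $D_{[t-1,t]}$ has the positive coefficient $\delta_1$, so the statistic is not constant. □

The correction cannot be omitted in general. For $n=2$, $r=4$, $k=1$ and $\zeta=\log_2$, the statistic $S_{r,k}$ takes its maximum with probability (3.4). Its $K_\lambda$ is therefore not Schur-concave for large $\lambda$.

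The mean needs no correction. Write $d_j(\mathbf p)=\sum_i\big(1-(1-p_i)^j\big)$ for the expected count in a window of length $j$. Taking expectations in (4.1) gives, for $s\ge2$,

$$\mathbb E_{\mathbf p}[\zeta(A_s)]=\zeta(1)-\delta_1+\sum_{j=2}^{s-1}(\delta_{j-1}-\delta_j)\,d_j(\mathbf p)+\delta_{s-1}d_s(\mathbf p). \tag{4.2}$$

This relation between recurrence times and mean window counts is familiar from the theory of working sets [13]. It shows that $S_{r,k}$ has the same mean as a window statistic. The case $\lambda=0$ of Theorem 3.3 therefore recovers the compression bounds of [1].

### 4.2. Window Example: Collision and Partial Collection Statistics

The partial collection statistic averages $D_I$ over disjoint windows of equal length, so it is a window statistic. The first collision time is

$$T=1+\sum_{j=1}^n\mathbf 1\{D_{[1,j]}\ge j\}. \tag{4.3}$$

The collision statistic averages $k$ independent copies of $T$. Under every $\mathbf p$, it has the same law as the window statistic that averages (4.3) over $k$ disjoint blocks of length $n$. Theorem 3.3 thus covers both statistics. Their summands are independent, so these two cases can also be derived from [9].

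### 4.3. Window Example: Longest Run

The repetition count test of [3] raises an alarm when a run of equal outputs reaches a cutoff $\ell$. No alarm occurs exactly when $D_I\ge2$ for every window of length $\ell$. By Theorem 3.4, the probability of an alarm within $t$ outputs is Schur-convex. At fixed min-entropy, it is least for the near-uniform distribution and greatest for the inverted near-uniform distribution.

## 5. Comparing Window Statistics

In this section we return to expected values. Let $M$ be a continuous, strictly Schur-concave function of $\mathbf p$. Define $\psi_M(\theta)\le\theta$ by $M(\mathbf v_{\psi_M(\theta)})=M(\mathbf u_\theta)$. The **spread** of [1] is the width of the resulting interval for the min-entropy:

$$\operatorname{spread}_M(h)=\log_2\frac{\theta}{\psi_M(\theta)},\qquad h=-\log_2\theta .$$

Problem 5.5 of [1] asks which weighting function gives the least average spread. Computations there on four states suggest that the collision statistic is tighter than Maurer's statistic, and that a better weighting function reverses the comparison.

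Let $M_{\rm col}(\mathbf p)=\mathbb E_{\mathbf p}[T]$. Let $M_{\rm Mau}(\mathbf p)=\lim_{s\to\infty}\mathbb E_{\mathbf p}[\log_2A_s]$ be the mean of Maurer's statistic with an infinite dictionary.

**Theorem 5.1.** *The following hold for every $n\ge2$ and every $h\in[0,\log_2n]$.*

1. *Fix $r$ and $k$. Among all weighting functions, $\zeta(\ell)=\min(\ell,2)$ minimizes the spread of $\mathbb E_{\mathbf p}[S_{r,k}]$ at $h$. The minimum is $\operatorname{spread}_{H_2}(h)$.*

2. $\operatorname{spread}_{H_2}(h)\le\operatorname{spread}_{M_{\rm col}}(h)\le\operatorname{spread}_{H_1}(h)\le\operatorname{spread}_{M_{\rm Mau}}(h)$.

The optimal statistic counts changes between consecutive outputs. It is equivalent to the collision entropy statistic recommended in [4]. The comparison of $H_2$ with $H_1$ follows from the work of Harremoës and Topsøe [14].

We prove the theorem through two lemmas. The first is a standard sign-change argument. For a positive function $g$ on $(0,1)$ with $\int_0^1xg(x)\,dx<\infty$, define the strictly Schur-concave function

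$$M_g(\mathbf p)=\sum_i\int_0^1\min(x,p_i)\,g(x)\,dx .$$

**Lemma 5.2.** *If $\tilde g/g$ is nonincreasing, then $\operatorname{spread}_{M_g}\le\operatorname{spread}_{M_{\tilde g}}$.*

*Proof.* Both spreads vanish at $\theta=1$. Let $\theta<1$, $\psi=\psi_{M_g}(\theta)$ and $\varphi=\frac{1-\theta}{n-1}$. Put

$$\kappa(x)=\sum_i\min\big(x,(\mathbf v_\psi)_i\big)-\sum_i\min\big(x,(\mathbf u_\theta)_i\big).$$

This function vanishes at $0$ and on $[\theta,1]$. Its slope is nonpositive on $(0,\varphi)$, nonnegative on $(\varphi,\psi)$, and $-1$ on $(\psi,\theta)$. So there is an $x_0\in[\varphi,\psi]$ with $\kappa\le0$ to its left and $\kappa\ge0$ to its right.

Let $\rho=\tilde g/g$. Since $\int\kappa g=0$ by the choice of $\psi$,

$$M_{\tilde g}(\mathbf v_\psi)-M_{\tilde g}(\mathbf u_\theta)=\int_0^1\kappa(x)g(x)\big(\rho(x)-\rho(x_0)\big)\,dx\le0 .$$

Hence $\psi_{M_{\tilde g}}(\theta)\le\psi$. □

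The collision mean needs a separate argument. Let $e_j$ be the elementary symmetric polynomials. By (4.3),

$$M_{\rm col}(\mathbf p)=\sum_{j=0}^nj!\,e_j(\mathbf p)=\int_0^\infty e^{-w}\prod_i(1+p_iw)\,dw. \tag{5.1}$$

Each term of the sum is Schur-concave, and the term $j=2$ is strictly so. The next proof views Shannon entropy as a function of the $e_j$, an approach developed by Jozsa and Mitchison [15].

**Lemma 5.3.** *On each nonempty level set of $M_{\rm col}$, the near-uniform distribution minimizes $H_2$ and maximizes $H_1$.*

*Proof.* The level set is compact and contains exactly one near-uniform distribution, up to permutation. It suffices to move any other point $\mathbf p$ within the level set so that $H_2$ strictly falls and $H_1$ strictly rises.

Such a point has three entries $x\ge y>z\ge0$. Put $\sigma=x+y+z$ and $P(w)=(1+xw)(1+yw)(1+zw)$. Let $Q(w)$ be the product of $1+p_iw$ over the other entries, and define

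$$\beta=\frac{\int_0^\infty w^3e^{-w}Q(w)\,dw}{\int_0^\infty w^2e^{-w}Q(w)\,dw}.$$

The function $e^{-(1-\sigma)w}Q(w)$ is nonincreasing. Thus $\beta$ is at most the mean of the density proportional to $w^2e^{-\sigma w}$, which gives $0<\beta\le3/\sigma$.

For small $\varepsilon>0$, consider the cubic

$$(\xi-x)(\xi-y)(\xi-z)-\varepsilon(1+\beta\xi).$$

It is negative at $z$, positive at $(y+z)/2$, negative at $y$, and positive for large $\xi$. It therefore has three positive roots, and they sum to $\sigma$. Replace $x,y,z$ by these roots to obtain $\mathbf p'$. Then $P$ becomes

$$P_\varepsilon(w)=P(w)+\varepsilon w^2(w-\beta).$$

By (5.1) and the choice of $\beta$, the value of $M_{\rm col}$ is unchanged. The sum of the squared entries rises by $2\varepsilon\beta$, so $H_2$ falls.

For $q\ge0$, integration by parts gives

$$-q\ln q=\int_0^\infty\frac{\ln(1+qw)-q\ln(1+w)}{w^2}\,dw.$$

Using $\ln\xi>1-1/\xi$ for positive $\xi\ne1$, we obtain

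$$\big(H_1(\mathbf p')-H_1(\mathbf p)\big)\ln2=\int_0^\infty\frac{\ln(P_\varepsilon/P)}{w^2}\,dw>\varepsilon\int_0^\infty\frac{w-\beta}{P_\varepsilon(w)}\,dw\ge\varepsilon\int_0^\infty\frac{w-3/\sigma}{P_\varepsilon(w)}\,dw .$$

The last integral would be zero with $(1+\sigma w/3)^3$ in place of $P_\varepsilon$. The ratio $(1+\sigma w/3)^3/P_\varepsilon(w)$ is nondecreasing, because its logarithmic derivative is nonnegative by the concavity of $q\mapsto q/(1+qw)$. Since $w-3/\sigma$ changes sign once, from negative to positive, the last integral is nonnegative. Hence $H_1$ rises. □

*Proof of Theorem 5.1.* Direct integration gives the following three cases:

- If $g=1$, then $M_g=1-\frac12\sum_ip_i^2$, which has the spread of $H_2$.
- If $g=1/x$, then $M_g=1+H_1\ln2$.
- If $g=j(j-1)(1-x)^{j-2}$ with $j\ge2$, then $M_g=d_j$.

By (4.2), $\mathbb E_{\mathbf p}[S_{r,k}]$ is a constant plus $M_g$ for a positive nonincreasing $g$. This $g$ is constant when $\zeta(\ell)=\min(\ell,2)$. Lemma 5.2 proves part 1.

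For part 2, let $\psi=\psi_{M_{\rm col}}(\theta)$. Lemma 5.3 gives $H_2(\mathbf v_\psi)\ge H_2(\mathbf u_\theta)$ and $H_1(\mathbf v_\psi)\le H_1(\mathbf u_\theta)$. Thus $\psi_{H_2}(\theta)\ge\psi\ge\psi_{H_1}(\theta)$, which proves the first two inequalities.

Letting $s\to\infty$ in (4.2) shows that $M_{\rm Mau}\ln2$ is a constant plus $M_g$, where

$$g(x)=\sum_{j\ge2}c_j(1-x)^{j-2},\qquad c_j=-j(j-1)\ln(1-j^{-2}).$$

Write $c_j=(1-y)F(y)$ with $y=1/j$ and $F(y)=\sum_{i\ge0}y^{2i}/(i+1)$. On $[0,1/2]$ we have $F\ge1$ and $F'(y)\le y+2y^3/(1-y^2)<1$. So $(1-y)F(y)$ decreases, and $c_j$ increases with $j$. It follows that

$$xg(x)=c_2+\sum_{j\ge3}(c_j-c_{j-1})(1-x)^{j-2}$$

is nonincreasing. Lemma 5.2 gives the last inequality. □

Problem 5.5 of [1] requires the strict inequalities $\zeta'>0$ and $\zeta''<0$. The infimum of the average spread over that class is still the average spread of $H_2$. Indeed, take $\zeta(\ell)=1-e^{-c\ell}$ and let $c\to\infty$. By (4.2), the mean converges uniformly to $d_2$ after an increasing affine rescaling. Since $d_2(\mathbf v_\psi)$ is continuous and strictly decreasing, the spreads converge pointwise. They are bounded by $\log_2n$, so their averages converge too.

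## 6. Entropy Measurements with Guaranteed Confidence

### 6.1. Window Tests

Theorem 3.3 identifies the source with the largest Chernoff bound at each min-entropy. A test can therefore be calibrated on the near-uniform family alone.

**Test 6.1 (Window).** *Fix a nonconstant window statistic $S$ and an error level $\alpha\in(0,1)$. Define*

$$C_\theta(x)=\inf_{\lambda\ge0}e^{-\lambda x}\,\mathbb E_{\mathbf u_\theta}\big[e^{\lambda S}\big].$$

*Compute $S$ from the outputs and report $H_{est}=-\log_2\hat\theta$, where*

$$\hat\theta=\sup\big(\{1/n\}\cup\{\theta\in[1/n,1]:C_\theta(S)>\alpha\}\big).$$

**Theorem 6.2.** *If $\max_ip_i\ge\theta$, then $\mathbb P_{\mathbf p}[S\ge x]\le C_\theta(x)$ for every $x$. Consequently, for every iid source on $n$ states and every sample size,*

$$\mathbb P_{\mathbf p}\big[H_{est}>H_\infty(\mathbf p)\big]\le\alpha .$$

*Proof.* Since $\mathbf u_\theta\prec\mathbf p$, the first statement follows from Markov's inequality and Theorem 3.3.

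Let $\gamma=\max_ip_i$. An overestimate means that $\hat\theta<\gamma$, which implies $C_\gamma(S)\le\alpha$. If no possible value of $S$ satisfies this inequality, we are done. Otherwise let $x_0$ be the least such value. An overestimate then has probability at most $\mathbb P_{\mathbf p}[S\ge x_0]\le C_\gamma(x_0)\le\alpha$. □

The function $C_\theta(x)$ is nonincreasing in $\theta$, so $\hat\theta$ can be located by bisection. Nonnegative combinations of window statistics are again window statistics. With weights fixed in advance, one test can therefore pool several corrected compression and partial collection statistics computed from the same outputs.

For the compression statistic with $r=0$ and $\zeta$ constant from $\tau$ onward, $\mathbb E_{\mathbf u_\theta}[e^{\lambda S}]$ can be computed by a recursion on at most $\tau2^\tau$ configurations, whatever $n$ is. A configuration records which of the last $\tau-1$ outputs are latest occurrences of their values, and which of these, if any, is the state of probability $\theta$. We do not give an efficient evaluation for the untruncated statistic on many states.

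### 6.2. Error Exponents

For the compression statistic, the comparison of exponential moments determines the exact worst-case error exponent. No dictionary correction is needed on this scale.

**Theorem 6.3.** *Fix $n$, $r$, $\theta\in[1/n,1]$, and a weighting function with $\zeta(\ell)/\ell\to0$. For every real $x$, with at most one exception, the following limits exist in $[0,\infty]$ and are equal:*

$$\lim_{k\to\infty}-\frac1k\ln\sup_{\mathbf p:\ \max_ip_i\ge\theta}\mathbb P_{\mathbf p}[S_{r,k}\ge x]\ =\ \lim_{k\to\infty}-\frac1k\ln\mathbb P_{\mathbf u_\theta}[S_{r,k}\ge x]. \tag{6.1}$$

*Proof.* We may assume that $\zeta(1)=0$. By Theorem 4.2, $W_t=\sum_{s=1}^t\zeta(A_s)$ is a window statistic. With $t=r+k$, we have $0\le W_t-kS_{r,k}=O(1)$. Here and below, $O(1)$ terms are uniform in $k$, in $\mathbf p$, and in the outputs.

Fix a block length $m$ and put $N=\lfloor t/m\rfloor$. Let $W'$ be the sum of $W_m$ computed separately on each of the $N$ complete blocks. We claim that

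$$0\le W_t-W'\le\eta_mt+O(1),\qquad \eta_m=n\Big(\frac{\zeta(m)}m+\delta_m\Big). \tag{6.2}$$

Computing $A_s$ within a block can only reduce it. Its value changes only at the first occurrence of a state in a block, and there are at most $n(N+1)$ such times. Concavity gives $\zeta(\ell)\le\zeta(m)+\delta_m\ell$. Also $\sum_sA_s\le nt$, because the terms belonging to each state telescope. These times therefore contribute at most $n(N+1)\zeta(m)+\delta_mnt$. The other times in the incomplete block contribute at most $m\zeta(m)$. This proves (6.2). Our assumption on $\zeta$ gives $\eta_m\to0$.

Define the convex nondecreasing functions

$$J_m(x)=\sup_{\lambda\ge0}\Big(\lambda x-\frac1m\ln\mathbb E_{\mathbf u_\theta}\big[e^{\lambda W_m}\big]\Big),\qquad J(x)=\limsup_{m\to\infty}J_m(x).$$

Let $a(x)$ be the lower limit of the left expression in (6.1), and $b(x)$ the upper limit of the right expression. Then $a(x)\le b(x)$, and it suffices to prove equality.

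If $\max_ip_i\ge\theta$ and $\lambda\ge0$ is fixed, Theorem 3.3 and (6.2) give

$$\mathbb P_{\mathbf p}[S_{r,k}\ge x]\le e^{-\lambda kx}\,\mathbb E_{\mathbf u_\theta}\big[e^{\lambda W_t}\big]\le e^{-\lambda kx+\lambda\eta_mt+O(1)}\,\Big(\mathbb E_{\mathbf u_\theta}\big[e^{\lambda W_m}\big]\Big)^N .$$

Hence $a(x)\ge J_m(x-\eta_m)$.

For the other direction we use the Cramér–Chernoff theorem [16]. For *iid* variables $Z_i$ with finitely many values and any real $z$, it states that

$$-\frac1N\ln\mathbb P\Big[\sum_{i=1}^NZ_i\ge Nz\Big]\longrightarrow\sup_{\lambda\ge0}\big(\lambda z-\ln\mathbb E[e^{\lambda Z_1}]\big).$$

For $\varepsilon>0$ and large $k$, the event $W'\ge Nm(x+\varepsilon)$ implies $S_{r,k}\ge x$. Hence $b(x)\le J_m(x+\varepsilon)$.

Letting $m\to\infty$, we obtain

$$J(x-\varepsilon)\le a(x)\le b(x)\le J(x+\varepsilon)\qquad\text{for every }\varepsilon>0 .$$

A convex nondecreasing function from $\mathbb R$ to $[0,\infty]$ is continuous except possibly at the right endpoint of the set where it is finite. At every other $x$ we have $a(x)=b(x)$. □

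For sums over overlapping windows, we have compared exponential moments at every sample size. We have not proved that the tail probabilities themselves are ordered at a fixed sample size, and we leave this open.

**Problem 6.4.** *Is $\mathbb P_{\mathbf p}[S\ge x]$ Schur-concave in $\mathbf p$ for every window statistic $S$ and every $x$?*
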